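# Concatenation Is Asymptotically the Best Way to Join Stepsize Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Jiang build stepsize schedules for gradient descent on smooth convex functions by joining shorter schedules, and conjecture that the output of their dynamic program is minimax optimal. We prove a converse to their concatenation theorems, for both the objective gap and the gradient norm. Cut any nonnegative schedule into blocks separated by single steps. Its worst-case error is at least $1-\varepsilon$ times the error that the dynamic program computes from the block totals, after small totals are rounded up to a constant $M(\varepsilon)$. This constant does not depend on the number of blocks. Hence, for blocks to which concatenation applies and whose totals are large, no nonnegative joining steps improve on concatenation by more than a factor $1+o(1)$. Moreover, a nonnegative schedule can beat the conjectured optimum by a fixed factor only if one of its maximal runs of bounded steps exceeds the corresponding concatenated schedule in total stepsize by nearly that factor. The exact conjecture, which also concerns these bounded steps, remains open.

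## 1. Introduction

Let $f:\mathbb R^d\to\mathbb R$ be convex and $1$-smooth, with a minimizer $x_\star$. A stepsize schedule (SS) is a vector $h\in\mathbb R^n_+$, fixed in advance, and gradient descent runs

$$x_{j+1}=x_j-h_j\nabla f(x_j),\qquad j=0,\dots,n-1 .$$

We study the worst-case errors

$$R_f(h)=\sup\frac{f(x_n)-f(x_\star)}{\frac12\|x_0-x_\star\|^2},\qquad R_g(h)=\sup\frac{\frac12\|\nabla f(x_n)\|^2}{f(x_0)-f(x_\star)},$$

where the suprema range over all $d$, $f$, $x_\star$ and non-optimal $x_0$.

Constant stepsizes give errors of order $1/n$ [3]. Following numerical evidence in [2], Altschuler and Parrilo [1] obtained the rate $O(n^{-p})$, where $p=\log_2(1+\sqrt2)$. The best known constants are due to Zhang and Jiang [11] and, independently, Grimmer, Shu and Wang [4]. In [11], three rules, `ConPP`, `ConPD` and `ConGP`, join two SSs by one explicit step. A dynamic program then selects SSs $h_\bullet^{(n)}$ for $R_f$ and $h_\blacktriangle^{(n)}$ for $R_g$, and $h_\bullet^{(n)}$ is conjectured to be optimal among all SSs. Liu, Chen, Jiang and Wang [7] showed that the leading constant of these SSs oscillates periodically in $\log_2 n$.

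Lower bounds came later. Ma and Chen [8] and Jung, Cho and Yun [6] improved on the classical exponent $2$, and Ye and Liu [10] reached $n^{-p-o(1)}$. Jeong and Hong [5] then proved $R_f(h)\ge cn^{-p}$ with an unspecified constant $c$, even for steps of either sign. These results settle the order. They leave open whether another way of joining the same blocks could gain a large constant factor, accumulated over many scales.

We show that this cannot happen. Our main result, Theorem 4.1, turns the dynamic program of [11] into a lower bound for every nonnegative SS. It has three consequences.

1. The concatenation rules are optimal within a factor $1+\varepsilon$ for joining any number of admissible blocks whose total stepsizes exceed a constant (Corollary 5.1).
2. The order $n^{-p}$ of [5] follows for nonnegative SSs, as the special case of empty blocks (Corollary 5.2).
3. Cut a nonnegative SS at all steps above a constant $m(\varepsilon)$. Up to a factor $1+\varepsilon$, it gains no more over $h_\bullet^{(n)}$ or $h_\blacktriangle^{(n)}$ than its best block gains in total stepsize (Theorem 5.3).

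The proof uses several earlier ideas. Hard instances built from Moreau envelopes appear in [8], chains of local functions in [6], and trajectories that bend along a circular arc in [10]. Bending loses a little at each long step, and the losses accumulate. To control them, Jeong and Hong [5] use trajectories on four consecutive intervals and a stability estimate at the silver proportions. Lemmas 2.3 and A.2 are our versions of those two ideas.

The new ingredient is a random choice of long steps whose mean cost is bounded by the dynamic program itself, with no loss. We realize this choice by convex functions with a total loss that is small uniformly in the number of blocks.

Section 2 constructs two kinds of local hard instances, and Section 3 concatenates them. Section 4 proves the main theorem and Section 5 derives its consequences. Section 6 compares the bounds with earlier ones, and Section 7 concludes.

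**Notation.** We write $\rho=1+\sqrt2=2^p$. All SSs are nonnegative and may be empty. The *span* of an SS is $\ell(h)=1+\sum_j h_j$. Brackets denote juxtaposition, so $\ell([B,1+a,B'])=\ell(B)+a+\ell(B')$.

## 2. Two Kinds of Local Hard Instances

### 2.1. Preliminaries

For positive arguments define

$$K(x,y)=\frac{x+y+\sqrt{x^2+6xy+y^2}}2,\qquad A(x,z)=\frac{4x+z+\sqrt{z^2+8xz}}2 .$$

The paper [11] introduces *primitive*, *dominant* and *g-bounded* SSs. We need only the following facts [11, Theorems 2.6, 3.1, 3.2, 5.2 and 5.3].

- Huber functions give $R_f(h),R_g(h)\ge1/(2\ell(h)-1)$ for every SS. Equality holds for $R_f$ if $h$ is dominant, and for $R_g$ if $h$ is g-bounded.
- `ConPP` joins primitive SSs of spans $x$ and $y$ into a primitive SS of span $K(x,y)$.
- `ConPD` joins a primitive SS of span $x$, followed by a dominant SS with $2\ell-1=z$, into a dominant SS with $2\ell-1=A(x,z)$. `ConGP` does the same for g-bounded SSs, in the opposite order.

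Both maps are increasing and homogeneous of degree one. Direct computation gives

$$K=x+y+\frac{xy}K,\qquad \frac A2=x+\frac z2+x\sqrt{\frac zA},\tag{2.1}$$

$$x+y\le K(x,y)\le 2x+y\le A(x,y),\qquad A(x,4y)\le4K(x,y).\tag{2.2}$$

By [11, Lemma A.1],

$$K(x,y)\le(x^{1/p}+y^{1/p})^p .\tag{2.3}$$

Equality requires $x=y$. Indeed, the proof there shows that $\log[(1+t^p)(1+(1-t)^p)/2]$ vanishes at $0$ and $1/2$, and first decreases and then increases in between. Being analytic and nonconstant, it is negative on $(0,1/2)$.

For numbers $E_1,\dots,E_k\ge1$, the dynamic program starts from $\mathcal U(E_1)=E_1$ and $\mathcal W(E_1)=2E_1-1$, and sets

$$\begin{aligned}\mathcal U(E_1,\dots,E_k)&=\max_{1\le j<k}K\big(\mathcal U(E_1,\dots,E_j),\ \mathcal U(E_{j+1},\dots,E_k)\big),\\ \mathcal W(E_1,\dots,E_k)&=\max_{1\le j<k}A\big(\mathcal U(E_1,\dots,E_j),\ \mathcal W(E_{j+1},\dots,E_k)\big).\end{aligned}$$

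Let $U_N$ and $W_N$ be the values on $N$ ones. Then $U_{n+1}$ is the span of the optimized primitive SS $h_\circ^{(n)}$ of [11], and

$$R_f(h_\bullet^{(n)})=R_g(h_\blacktriangle^{(n)})=1/W_{n+1}.$$

Let $\mathcal W^\circ$ be defined like $\mathcal W$, but starting from $2E_1$. With $\mu=\sum_iE_i^{1/p}$, inequalities (2.2), (2.3) and Lemma A.3 give

$$\mathcal W\le\mathcal W^\circ\le\Big(1+\frac1{\min_iE_i}\Big)\mathcal W,\qquad \rho^{-2}\mu^p\le\mathcal U\le\mathcal W^\circ\le4\mu^p .\tag{2.4}$$

Our hard functions are Moreau envelopes $f(x)=\min_y\{\varphi(y)+\frac12\|x-y\|^2\}$ of finite convex functions $\varphi$. Such an $f$ is convex and $1$-smooth, and $\nabla f(x)=g$ if and only if $g\in\partial\varphi(x-g)$.

Given iterates $x_j$ and gradients $g_j$, we always write $y_j=x_j-g_j$. A step $1+a$ from $x_j$ leads to $y_j-ag_j$.

### 2.2. Links and Cells

**Definition 2.1.** A *gadget* for $h\in\mathbb R_+^m$ lives in a Euclidean space with two orthonormal vectors, the entry $e$ and the exit $e'$. It consists of a finite convex function $\psi$, a *rest point* $o\in-\mathbb R_+e'$, and a trajectory

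$$x_0=o+e,\qquad x_{j+1}=x_j-h_jg_j\quad(j<m),\qquad g_j\in\partial\psi(y_j)\quad(j\le m),$$

such that:

- **(G1)** $\psi(o-te)\le0$ for all $t\ge0$.
- **(G2)** $\psi(y_j)\ge0$, $\langle y_j,e\rangle\ge0$ and $\langle y_j,e'\rangle\le0$ for all $j$, and $\langle y_m,e'\rangle=0$.

Its *gain* is $r=-\langle g_m,e'\rangle$. It is *steep* if $\psi(y_j)\ge0.85\,\langle y_j,e\rangle/\ell(h)$ for all $j$.

A gadget is a *link* if $\psi$ is nonincreasing in the exit coordinate and does not depend on it where that coordinate is nonnegative. It is a *cell* if $o=0$, $y_m=0$, $g_m=-re'$, and $\psi(te')\le rt/3$ for $t\ge0$.

Every SS has a link. For large spans, its gain is nearly $1/\ell(h)$.

**Lemma 2.2 (Links).** *For each $\gamma\in(0,1/100]$ there is $M_0\ge1$ such that every SS $h$ has a link with*

$$r\ge\frac{1-2\gamma}D,\qquad\|g_0\|\le\frac{1+\gamma}D$$

*for some $0<D\le(1+2\gamma)\max\{\ell(h),2M_0\}$. The link is steep if $\ell(h)\ge M_0$.*

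*Proof.* Take the planar trajectory $x_j,g_j$ and the constant $T\ge1$ of Lemma A.1. Write $u=(u_1,u_2)$ for its initial point. Since $u=g_m+\sum_jh_jg_j$, we have $\ell(h)-T\le u_1\le(1+\gamma)\ell(h)$ and $0\le u_2\le T$.

Let $e,\xi,e'$ be orthonormal, and let $Q:\mathbb R^2\to\mathbb R^3$ be the isometry with columns

$$\cos(\gamma^2)e-\sin(\gamma^2)\xi,\qquad \sin\gamma\,\big(\sin(\gamma^2)e+\cos(\gamma^2)\xi\big)-\cos\gamma\;e' .$$

Put $\bar e=Q^Te=(\cos(\gamma^2),\ \sin\gamma\sin(\gamma^2))$ and $M_0=T+2T/\gamma^3$. Choose

$$(D,\kappa)=\begin{cases}\big((1+20\gamma^4)u_1,\ 19\gamma^4u_1\big),&\ell(h)\ge M_0,\\ (2M_0,\ 0),&\ell(h)<M_0 .\end{cases}$$

The entries of $\bar e$ are at least $1-\gamma^4/2$ and $0.9\gamma^3$. In both cases this gives, entrywise,

$$u+\kappa(1,1)\le D\bar e.\tag{2.5}$$

Set $o=-u_2\cos\gamma\;e'$ and $c=o+De-Qu$, so that $\langle c,e'\rangle=0$. Let $y^-$ be $y$ with its exit coordinate $t$ replaced by $\min\{t,0\}$, and define

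$$\psi(y)=\kappa+\max_i\langle Qg_i,\,y^--c\rangle .$$

Since $\langle Qg_i,e'\rangle\le0$, this function is convex and depends on the exit coordinate as a link requires.

The trajectory $c+Qx_j$ starts at $o+De$. By Lemma A.1, the point $c+Qy_j$ has nonpositive exit coordinate, value $\kappa+\langle g_j,y_j\rangle\ge0$, and subgradient $Qg_j$. Its entry coordinate is $D-\langle u,\bar e\rangle+\langle y_j,\bar e\rangle$, which is nonnegative by (2.5). Also by (2.5), for $t\ge0$,

$$\psi(o-te)=\kappa+\max_i\langle g_i,\,u-(D+t)\bar e\rangle\le0 .$$

Suppose $\ell(h)\ge M_0$. Then $0.9(D-\langle u,\bar e\rangle)\le0.9\cdot20.5\gamma^4u_1\le\kappa$, and Lemma A.1 gives $\langle g_j,y_j\rangle\ge0.9\langle\bar e,y_j\rangle$. So the value at $c+Qy_j$ is at least $0.9$ times its entry coordinate. In this case $D\le(1+2\gamma)\ell(h)$.

Finally, divide the points and gradients by $D$, and replace $\psi$ by $\psi(D\,\cdot)/D^2$. All claims follow, since $0.9/1.02>0.85$. ∎

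Near the silver proportions, there are cells with no loss at all.

**Lemma 2.3 (Cells).** *There is an absolute constant $\delta_0>0$ with the following property. Let*

$$h=[B_1,1+a_1,B_2,1+a_2,B_3,1+a_3,B_4],\qquad a_2>0 .$$

*Suppose that $(\ell(B_1),\dots,\ell(B_4),a_1,a_3)/a_2$ is entrywise within $\delta_0$ of $(1,1,1,1,\rho^{-1},\rho^{-1})$, and let $|\pi-0.8|\le\delta_0$. For $S\subseteq\{1,2,3\}$, cut $h$ at the steps $1+a_i$ with $i\in S$. Let $r_S$ be $\prod_{i\in S}a_i$ divided by the product of the spans of the pieces.*

*Then there is a random set $S\in\{\emptyset,\{2\},\{1,2\},\{2,3\},\{1,2,3\}\}$ with*

$$\Pr(2\in S)=\pi,\qquad\Pr(1\in S)=\Pr(3\in S)=0.31,$$

*and $h$ has a steep cell with $\log r\ge\mathbb E\log r_S$.*

*Proof.* For each of the five sets $S$, define a scalar trajectory starting at $1$. On a piece of span $s$ that is entered at $x$, use the constant gradient $x/s$. Then $y_j$ equals $g_j$ times the sum of the remaining steps of the piece. The final gradient is $\pm r_S$.

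Given probabilities $w_S$, multiply these trajectories by $\sqrt{w_S}$ and use them as the coordinates of a trajectory in $\mathbb R^5$. It starts at the unit vector $e=(\sqrt{w_S})_S$, has a constant gradient $G_t$ on $B_t$, and ends with $y_m=0$.

Write $V=\ell(h)$. At the exact silver proportions, $V$ times the scalar gradients are as follows. The last column gives the probabilities used when $\pi=0.8$.

| $S$ | $B_1$ | $B_2$ | $B_3$ | $B_4$ | $w_S$ |
|---|---|---|---|---|---|
| $\emptyset$ | $1$ | $1$ | $1$ | $1$ | $0.20$ |
| $\{2\}$ | $\rho$ | $\rho$ | $-1$ | $-1$ | $0.34$ |
| $\{1,2\}$ | $\rho^2$ | $-\rho$ | $1$ | $1$ | $0.15$ |
| $\{2,3\}$ | $\rho$ | $\rho$ | $-\rho$ | $1$ | $0.15$ |
| $\{1,2,3\}$ | $\rho^2$ | $-\rho$ | $\rho$ | $-1$ | $0.16$ |

In general take $w=(1-\pi,\ \pi-0.62+\tau,\ 0.31-\tau,\ 0.31-\tau,\ \tau)$, which has the required marginals. Choose $\tau$ so that $\langle G_4,e\rangle=0$. At the silver proportions this equation reads $2.24-2\pi-4\tau=0$, so it has a solution near $0.16$ that depends continuously on the data. Put $r=\|G_4\|$ and $e'=-G_4/r$. Then $r^2=\mathbb E\,r_S^2$, and Jensen's inequality gives the bound on $r$.

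For the data in the table and $t=1,2,3$,

$$\begin{aligned}V\langle G_t,e\rangle&=0.2+0.49\rho+0.31\rho^2,\quad 0.2+0.18\rho,\quad 0.01(1+\rho),\\ \langle G_t,e'\rangle/r&=0.19\rho+0.01\rho^2-0.2,\quad 0.18\rho-0.2,\quad 0.31\rho-0.69 .\end{aligned}$$

The second row is approximately $0.317,\ 0.235,\ 0.058$. Hence, for small $\delta_0$,

$$\langle G_t,e\rangle>0,\qquad0<\langle G_t,e'\rangle<r/3\qquad(t=1,2,3).\tag{2.6}$$

Let $\psi(y)=\max_t\langle G_t,y\rangle$. To show $g_j\in\partial\psi(y_j)$, we need $\langle G_t-G_s,y_j\rangle\ge0$ for every iterate $j$ of $B_t$ and every $s$. A coordinate contributes negatively only if its gradient on $B_s$ has the same sign as on $B_t$ and a larger modulus. By the table, for small $\delta_0$ this happens only for $(t,s)=(4,1),(4,2),(3,1)$.

For $t=4$, the point $y_j$ is a nonnegative multiple of $-e'$, and (2.6) gives the claim. For $(t,s)=(3,1)$, let $d\ge0$ be the sum of the remaining steps of $B_3$. Then

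$$V^2\langle G_3-G_1,y_j\rangle=(d+a_3+\ell(B_4))\,c_1+d\,c_2,$$

where $c_1,c_2$ depend continuously on the proportions and on $\pi$. For the data in the table,

$$c_1=0.34(1+\rho)+0.15(1-\rho^2)>0.4,\qquad c_2=0.30\rho^2+0.16(\rho^2-\rho^3)>0.4 .$$

Both stay positive for small $\delta_0$.

It remains to check Definition 2.1. Condition (G1) and the bound on $\psi(te')$ follow from (2.6). Each difference $y_j-y_{j+1}$ is $h_jG_t$ or $a_tG_t+G_{t+1}$. Thus $y_j$ is a nonnegative combination of the $G_t$, and $\langle y_j,e\rangle\ge0$.

Before $B_4$, the vector $e-y_j$ is a nonnegative combination of $G_1,G_2,G_3$, so $\langle y_j,e'\rangle\le0$. On $B_4$ this inequality is immediate. Finally, $e/V=(g_m+\sum_jh_jg_j)/V$ is a convex combination of the $G_t$. Therefore $\psi(y_j)\ge\langle y_j,e\rangle/V\ge0$. ∎

## 3. Concatenation of Hard Instances

Gadgets can be joined so that their gains multiply. Fix $\gamma$ and $M_0$ as in Lemma 2.2.

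**Theorem 3.1.** *Let $h=[B_1,1+b_1,\dots,1+b_{s-1},B_s]$ with all $b_t>0$, and let $E_t\ge\max\{\ell(B_t),2M_0\}$. Give each $B_t$ either a steep cell of positive gain or the link of Lemma 2.2, with links for $B_1$ and $B_s$. Whenever $B_t$ has a cell, assume that*

$$t+1<s,\qquad M_0\le\ell(B_{t+1})\le2.5\,b_t .\tag{3.1}$$

*Let $\hat r_t$ be the gain if $B_t$ has a cell, and $\exp(-5\gamma)/E_t$ if it has a link. Then*

$$R_f(h)\ge\frac1{2E_s}\prod_{t<s}(b_t\hat r_t)^2,\qquad R_g(h)\ge\frac{\exp(-10\gamma)}{2E_1}\prod_{t>1}(b_{t-1}\hat r_t)^2 .$$

*Proof.* Let $r_t\ge\hat r_t$ be the true gains. For the bound on $R_f$, replace the last link by the function $\psi(y)=\langle y,e\rangle/(2E_s)$ with $o=0$. This satisfies (G1) and (G2), and $\psi(y_m)\ge1/(4E_s)$.

*The function.* Take orthonormal vectors $e_1,\dots,e_{s+1}$. Gadget $t$ gets entry $e_t$, exit $e_{t+1}$, and private coordinates orthogonal to everything else. Put $d_1=1$ and $d_{t+1}=b_tr_td_t$. Multiply the points and gradients of gadget $t$ by $d_t$, and let $\psi_t=d_t^2\psi(\cdot/d_t)$ be its rescaled function.

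Divide the gadgets into *groups*, each consisting of zero or more consecutive cells followed by one link. Define

$$\varphi_\Gamma=\max\Big\{0,\ \max_{t\in\Gamma}\psi_t\Big\},\qquad\varphi=\sum_\Gamma\varphi_\Gamma,$$

and let $f$ be the Moreau envelope of $\varphi$. Let $x_\star$ be the sum of the rescaled rest points. By (G1), $\varphi(x_\star)=0$, so $x_\star$ minimizes $f$ and $f(x_\star)=0$. Start at $x_0=x_\star+e_1$.

*The trajectory.* While $B_t$ is being run, let $\Gamma$ be its group. Call a coordinate *old* if it is used only by earlier groups. We claim that the other coordinates behave as follows:

- the coordinates of gadget $t$ follow its trajectory;
- the remaining coordinates of earlier gadgets in $\Gamma$ are zero;
- all later coordinates agree with $x_\star$.

Assume this at one iterate, and let $y$ be the iterate minus the gradient prescribed by gadget $t$. For $t'>t$, conditions (G1) and (G2) give $\psi_{t'}(y)\le0$. For a cell $t'\le t-2$ in $\Gamma$, all its coordinates vanish, so $\psi_{t'}(y)\le0$. If gadget $t-1$ is a cell, then gadget $t$ is steep by (3.1), and

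$$\psi_{t-1}(y)\le\frac{d_t}{3b_{t-1}}\langle y,e_t\rangle\le\frac{0.85\,d_t}{\ell(B_t)}\langle y,e_t\rangle\le\psi_t(y).$$

Hence $\varphi_\Gamma(y)=\psi_t(y)$, and the prescribed gradient belongs to $\partial\varphi_\Gamma(y)$. The later groups vanish at $y$.

The sum over the earlier groups depends only on the old coordinates and on the entry coordinate of $\Gamma$. By the link property, it is at least the function $\Phi$ obtained by setting that entry coordinate to zero. Equality holds when the coordinate is nonnegative, as it is at $y$.

Thus $\varphi\ge\Phi+\varphi_\Gamma$ everywhere, with equality at every point that agrees with $y$ outside the old coordinates. The proximal problem for $\Phi+\varphi_\Gamma$ separates, and its solution is such a point. It therefore also solves the proximal problem for $\varphi$. So $\nabla f$ is as prescribed outside the old coordinates.

This proves the claim within $B_t$. The step $1+b_t$ then moves the coordinate $e_{t+1}$ to $d_{t+1}$. If gadget $t$ is a cell, it also moves the other coordinates of that cell to zero. The claim follows by induction.

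*The bounds.* In the objective case, $\|x_0-x_\star\|=1$ and $f(x_n)\ge d_s^2/(4E_s)$. In the gradient case, $\|\nabla f(x_n)\|\ge d_sr_s$. With $D$ taken from the first link, convexity gives $f(x_0)\le\|g_0\|\le(1+\gamma)/D$. Hence

$$\frac{r_1^2}{f(x_0)}\ge\frac{(1-2\gamma)^2}{(1+\gamma)D}\ge\frac{\exp(-10\gamma)}{E_1}.$$

Both bounds follow. ∎

## 4. Lower Bounds from Dynamic Programming

**Theorem 4.1 (Converse to concatenation).** *For every $\varepsilon\in(0,1)$ there is $M\ge1$ with the following property. Let $k\ge1$ and*

$$h=[B_1,\alpha_1,B_2,\dots,\alpha_{k-1},B_k],\tag{4.1}$$

*where the $B_i$ are arbitrary nonnegative SSs and all $\alpha_i\ge0$. If $E_i\ge\max\{\ell(B_i),M\}$ for all $i$, then*

$$R_f(h)\ge\frac{1-\varepsilon}{\mathcal W(E_1,\dots,E_k)},\qquad R_g(h)\ge\frac{1-\varepsilon}{\mathcal W(E_k,\dots,E_1)} .$$

We treat both criteria together. Write $R$ for the criterion, and order the arguments of $\mathcal W$ and $\mathcal W^\circ$ accordingly. The *marked* block is $B_k$ for $R_f$ and $B_1$ for $R_g$.

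We first prove a bound in terms of $\mathcal W^\circ$. If $\alpha_i\le1$, regard $[B_i,\alpha_i,B_{i+1}]$ as one block with bound $E_i+E_{i+1}$. By (2.2), this does not increase $\mathcal W^\circ$. We may therefore assume that every $\alpha_i>1$.

### 4.1. A Weighted Tree

Split the list of blocks at a largest joining step, and repeat on both sides. This gives a binary tree whose leaves are the blocks.

An internal node $v$ has children $v_1,v_2$ and splitting step $1+a_v$. The numbers $a_v$ do not increase down the tree. Put $E_v=E_{v_1}+a_v+E_{v_2}$, which is at least the span $\ell_v$ of the node. Let $\theta_v=1/2$ if $v$ contains the marked block, in which case we call $v$ marked, and let $\theta_v=1$ otherwise.

A *cutting* is a set $S$ of internal nodes that is closed under taking parents. Its *pieces* are the maximal nodes outside $S$. Its *cost* is

$$C(S)=\sum_{\text{pieces }v}\theta_v\log(E_v/\theta_v)-\sum_{v\in S}\log a_v .$$

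If links had no loss, Theorem 3.1 would give $\log R\ge-2C(S)$.

We will choose $S$ at random. Starting from $\omega_{\rm root}=1/2$, define for internal $v$

$$\sigma_v=\frac{\omega_v}{E_v+\theta_va_v},\qquad q_v=\sigma_va_v,\qquad\omega_{v_i}=\sigma_v(E_{v_i}+\theta_{v_i}a_v).$$

Since $\theta_{v_1}+\theta_{v_2}=1+\theta_v$, we have $\omega_{v_1}+\omega_{v_2}=\omega_v$.

Set $q_v=0$ for leaves. A bar denotes the value at the parent, with $\bar q=1$ and $\bar\sigma=0$ at the root. Every node then satisfies $\omega_v=\theta_v\bar q_v+\bar\sigma_vE_v$. For internal nodes other than the root,

$$\frac{\sigma_v}{\bar\sigma_v}=\frac{E_v+\theta_v\bar a_v}{E_v+\theta_va_v}\ge1,\qquad\frac{q_v}{\bar q_v}=\frac{E_v/\bar a_v+\theta_v}{E_v/a_v+\theta_v}\le1 .\tag{4.2}$$

Also $q_{\rm root}<1$. Any random cutting with $\Pr(v\in S)=q_v$ has mean cost

$$C_*=\sum_v\theta_v(\bar q_v-q_v)\log(E_v/\theta_v)-\sum_{v\text{ internal}}q_v\log a_v .$$

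Let $\Delta\ge0$ be the function in Lemma A.2, which measures the distance from the silver proportions. Put

$$\mathcal S=\sum_{v\text{ internal, unmarked}}q_v\,\Delta(E_{v_1}/a_v,\ E_{v_2}/a_v).$$

**Proposition 4.2.** *We have $2C_*\le\log\mathcal W^\circ$ and $2(C_*+\mathcal S)\le\log(4\rho^2\mathcal W^\circ)$.*

*Proof.* Write $L_v=\log(E_v/\theta_v)$. For internal nodes, $\theta_v(\bar q_v-q_v)=(\sigma_v-\bar\sigma_v)E_v$. Regrouping gives

$$C_*=\sum_{\text{leaves}}\omega_vL_v+\sum_{\text{internal}}\sigma_vJ_v,\qquad J_v=E_vL_v-E_{v_1}L_{v_1}-E_{v_2}L_{v_2}-a_v\log a_v .\tag{4.3}$$

Attach any positive numbers $Z_1,Z_2$ to the children of $v$. Let $Z=K(Z_1,Z_2)$ if $v$ is unmarked. If $v$ is marked, let $Z$ be given by $A$, with the marked child as second argument. Put

$$a'=Z_1^{\theta_{v_1}}Z_2^{\theta_{v_2}}Z^{-\theta_v}.$$

By (2.1), $\theta_{v_1}Z_1+\theta_{v_2}Z_2+a'=\theta_vZ$. Apply the log-sum inequality to $(E_{v_1},E_{v_2},a_v)$ and $(\theta_{v_1}Z_1,\theta_{v_2}Z_2,a')$. It gives

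$$J_v\le E_v\log Z-E_{v_1}\log Z_1-E_{v_2}\log Z_2-a_v\log a',$$

that is,

$$\sigma_vJ_v\le\omega_v\log Z-\omega_{v_1}\log Z_1-\omega_{v_2}\log Z_2 .\tag{4.4}$$

Start with the values $E_v/\theta_v$ at the leaves and compute $Z$ up the tree. The sum (4.3) telescopes, and the value at the root is at most $\mathcal W^\circ$. This proves the first bound.

For the second, let $\mu_v$ be the sum of $E_i^{1/p}$ over the blocks of $v$. Attach $\mu_v^p$ to unmarked nodes and $4\mu_v^p$ to marked nodes. At marked nodes, (4.4) remains true for these values by (2.2) and (2.3). At an unmarked node, the definition of $\Delta$ and the log-sum inequality give

$$\sigma_vJ_v+q_v\Delta=p\sum_{i=1,2}\omega_{v_i}\log\frac{\omega_v}{\omega_{v_i}}\le p\sum_{i=1,2}\omega_{v_i}\log\frac{\mu_v}{\mu_{v_i}} .$$

Telescoping yields $2(C_*+\mathcal S)\le\log(4\mu^p)$, and (2.4) finishes the proof. ∎

### 4.2. Realizing the Weights with Few Links

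Fix a small absolute constant $\delta\le1/100$. We use the following terms.

- An internal node $v$ is *balanced* if it contains neither $B_1$ nor $B_k$, and $|E_{v_i}/a_v-\rho|\le\delta$ for $i=1,2$.
- It is *regular* if, in addition, $\sum_{B_i\in v}E_i\le\delta a_v$. All other nodes, including the root and the leaves, are *irregular*.
- It is *eligible* if it is regular together with its parent, its children and its grandchildren.

If $v$ is regular, then $|\ell_{v_i}/a_v-\rho|\le2\delta$. For small $\delta$, Lemma 2.3 therefore applies to every eligible node, with its grandchildren as the four blocks. If $v$ and its parent are both regular, (4.2) gives

$$q_v/\bar q_v=\frac{1+\rho}{1+\rho^2}+O(\delta)=\frac12+O(\delta).\tag{4.5}$$

Let $\beta=1/2.42$. Put $u_v=\beta(\bar q_v-q_v)$ for eligible $v$, and $u_v=0$ otherwise. Define

$$s_v=q_v-\pi_vu_v-0.31\,\bar u_v,\qquad z_v=\bar s_v-s_v-u_v,\tag{4.6}$$

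with $\bar u=0$ and $\bar s=1$ at the root. If $v$ and its parent are both eligible, choose $\pi_v$ so that $s_v=\beta q_v$. By (4.5), this gives $\pi_v=0.8+O(\delta)$. In all other cases take $\pi_v=0.8$.

The numbers $s_v$, $u_v$ and $z_v$ will be the probabilities of splitting $v$, making it a cell, and making it a link.

**Lemma 4.3.** *For small enough $\delta$, all $s_v$ and $z_v$ are nonnegative. Moreover, $\sum_vz_v\le C_0(1+\mathcal S)$ for an absolute constant $C_0$.*

*Proof.* If $v$ or its parent is eligible, then $s_v/q_v\ge1-1.42\beta-O(\delta)>0$. Otherwise $s_v=q_v$.

Let $v'$ and $v''$ be the parent and grandparent of $v$. Omitting terms for nodes that do not exist,

$$z_v=\bar q_v-q_v-(1-\pi_v)u_v-(\pi_{v'}-0.31)u_{v'}-0.31\,u_{v''} .$$

If none of $v,v',v''$ is eligible, this is $\bar q_v-q_v\ge0$. If all three are eligible, then $z_v=0$ by (4.6). In the remaining cases, (4.5) gives

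$$z_v/q_v=1-\beta\,(0.2\,\chi_v+0.98\,\chi_{v'}+1.24\,\chi_{v''})+O(\delta),$$

where $\chi$ indicates eligibility. The three coefficients add up to $1/\beta$, and at least one is absent. So $z_v>0$ for small $\delta$.

We bound $\sum_vz_v$ in three steps.

*Step 1: reduction to irregular nodes.* We have $z_v\le\bar q_v$, and $z_v=0$ unless some irregular node lies within distance $4$ of $v$. In that case one such node $w$ satisfies $\bar q_v\le81\,\bar q_w$.

This is clear if $v$ or its parent is irregular. Otherwise take a nearest irregular $w$, and let $w^-$ precede it on the path from $v$. By (4.5) and (4.2), $\bar q_v\le3q_v\le81\,q_{w^-}\le81\,\bar q_w$.

Each $w$ is used by a bounded number of nodes. Hence $\sum_vz_v$ is at most an absolute constant times $\sum_{w\text{ irregular}}\bar q_w$.

*Step 2: passing to the lighter children.* For internal $v$, let $m_v=\min\{\omega_{v_1},\omega_{v_2}\}$. Then $q_v\le2m_v$. Let $\mathcal D$ be the sum of $m_v$ over irregular internal nodes.

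In $\sum_{w\text{ irregular}}\bar q_w$, the root contributes $1$, and the nodes with irregular parents contribute at most $4\mathcal D$.

Now let $w$ be irregular with a regular parent, so that $\bar q_w\le\omega_w$. Descend from $w$ through children of larger weight $\omega$ until reaching a leaf or a regular node $w^*$. Then $\omega_w$ equals $\omega_{w^*}$ plus the sum of $m_v$ over the nodes passed before $w^*$. If $w^*$ is regular, then $\omega_{w^*}\le7q_{w^*}\le14\,\bar m_{w^*}$.

These paths are disjoint, and the weights of the leaves add up to $1/2$. Altogether,

$$\sum_{w\text{ irregular}}\bar q_w\le\tfrac32+19\,\mathcal D .$$

*Step 3: bounding $\mathcal D$.* The nodes containing $B_1$ contribute at most $1/2$, because their right children are disjoint. The same holds for $B_k$.

Any other node that is not balanced is unmarked. Lemma A.2 gives $m_v\le q_v\Delta/c_\delta$ for it, so these nodes contribute at most $\mathcal S/c_\delta$.

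A balanced irregular node satisfies

$$m_v\le4\sigma_va_v\le\frac4\delta\,\sigma_v\sum_{B_i\in v}E_i .$$

Suppose a balanced node $v$ lies strictly below a balanced node $w$. Every node strictly below $w$ has $E\le2.5a_w$, and $a_v\le E_v/5\le a_w/2$. The first ratio in (4.2) is nonincreasing in $E$. Multiplying these ratios along the path gives

$$\frac{\sigma_v}{\sigma_w}\ge\frac{2.5a_w+a_w}{2.5a_w+a_v}\ge\frac76 .$$

So the sum of $\sigma_v$ over the balanced ancestors of a leaf $i$ is at most $7\bar\sigma_i\le7\omega_i/E_i$. The balanced irregular nodes therefore contribute at most $14/\delta$.

Thus $\mathcal D\le1+14/\delta+\mathcal S/c_\delta$, which proves the lemma. ∎

### 4.3. Proof of Theorem 4.1

Let $M\ge2M_0$, with $\gamma$ to be chosen below. Starting at the root, treat each node that is reached in one of three ways, with probabilities proportional to $s_v,u_v,z_v$:

- split it and continue with both children;
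- stop and call it a *cell tile*;
- stop and call it a *plain tile*.

Since $s_v+u_v+z_v=\bar s_v$, these three numbers are the unconditional probabilities. Leaves are never split, because $s_v=0$ for them.

In each cell tile $v$, independently draw the random set of Lemma 2.3 with $\pi=\pi_v$. The split nodes and the drawn nodes form a cutting $S$. By (4.6),

$$\Pr(v\in S)=s_v+\pi_vu_v+0.31\,\bar u_v=q_v,$$

so $\mathbb E\,C(S)=C_*$.

Give each plain tile a link. If a cell tile is immediately followed by a plain tile, cut it at its drawn set and give a link to each of its at most four pieces. Give every other cell tile its cell from Lemma 2.3. The number of links is at most five times the number $P$ of plain tiles.

We check the hypotheses of Theorem 3.1. The first and last tiles are plain. A remaining cell is followed by an eligible node $v$ or by the first piece of one, and this is not the last gadget.

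The step $1+b$ between them splits a proper ancestor of $v$. Hence $b\ge\bar a_v$, and $\ell_v\le2.5\,b$. The following block is a child of a regular node, so its span is at least half its value $E$, and thus at least $M/2\ge M_0$. This proves (3.1).

Apply Theorem 3.1 and take logarithms. By Lemma 2.3 and $\ell_v\le E_v$,

$$\log R\ge-2\,\mathbb E'C(S)-50\gamma P,$$

where $\mathbb E'$ averages over the draws in the remaining cells. Take expectations, use Lemma 4.3, and put $t=25C_0\gamma$. If $t\le1$, Proposition 4.2 gives

$$\begin{aligned}-\log R&\le2C_*+2t(1+\mathcal S)\\&=(1-t)\,2C_*+t\cdot2(C_*+\mathcal S)+2t\\&\le\log\mathcal W^\circ+t\,\big(2+\log(4\rho^2)\big).\end{aligned}$$

Choose $\gamma$ so small that $R\ge(1-\varepsilon/2)/\mathcal W^\circ$. Then take $M=\max\{2M_0,2/\varepsilon\}$ and use (2.4). ∎

## 5. Consequences for the Concatenated SSs

**Corollary 5.1 (Optimality of the joining steps).** *Let $M$ be as in Theorem 4.1. Let $B_1,\dots,B_{k-1}$ be primitive and $B_k$ dominant, with spans $\ell_i\ge M$. Then*

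$$\frac{1-\varepsilon}{\mathcal W(\ell_1,\dots,\ell_k)}\le\inf_{\alpha\ge0}R_f([B_1,\alpha_1,\dots,\alpha_{k-1},B_k])\le\frac1{\mathcal W(\ell_1,\dots,\ell_k)},$$

*and the right side is attained by `ConPP` and `ConPD`. If instead $B_1$ is g-bounded and the other blocks are primitive, the same holds for $R_g$, with $\mathcal W(\ell_k,\dots,\ell_1)$ and with `ConGP` in place of `ConPD`.*

*Proof.* The lower bound is Theorem 4.1. For the upper bound, concatenate along a maximizing tree. ∎

The blocks need not themselves come from concatenation. If better primitive SSs are found, the same rules remain asymptotically optimal for joining them.

**Corollary 5.2.** *There is $c>0$ such that $R_f(h),R_g(h)\ge c\,(n+1)^{-p}$ for every $h\in\mathbb R^n_+$.*

*Proof.* Take all blocks empty and all $E_i=M$. By (2.4), $\mathcal W\le4M(n+1)^p$. ∎

We now compare an arbitrary SS with the conjectured optimum for the same number of steps.

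**Theorem 5.3.** *For every $\varepsilon\in(0,1)$ there is $m$ with the following property. Write $h\in\mathbb R_+^n$ in the form (4.1), where $B_i$ has $N_i-1$ steps. Assume that either*

*(a) every block has at least $m$ steps, or*

*(b) every joining step is at least $m$.*

*Let $\lambda\ge1$ satisfy*

$$\ell(B_i)\le\lambda U_{N_i}\quad(i<k),\qquad2\ell(B_k)-1\le\lambda W_{N_k} .$$

*Then*

$$R_f(h)\ge\frac{1-\varepsilon}\lambda\,R_f(h_\bullet^{(n)}).$$

*The same holds for $R_g$ and $h_\blacktriangle^{(n)}$, with the roles of $B_1$ and $B_k$ exchanged.*

Case (b) is available for every SS: cut at all steps of size at least $m$. Then $\lambda$ depends only on the runs of shorter steps.

**Example 5.4.** Take any SSs $h_\circ^{(n_1)},\dots,h_\circ^{(n_{k-1})},h_\bullet^{(n_k)}$ with all $n_i\ge m$, and join them by arbitrary nonnegative steps. A fixed positive fraction of all steps may then be free parameters. Here $\lambda=1$, so every choice has $R_f(h)\ge(1-\varepsilon)R_f(h_\bullet^{(n)})$.

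*Proof of Theorem 5.3.* We treat $R_f$; the other case is symmetric. For $k=1$ the Huber bound suffices, so let $k\ge2$. Put $N=n+1=\sum_iN_i$.

Take an integer $M\ge2M_0$ for which Theorem 4.1 holds with $\varepsilon/2$. Let $N_i'=\max\{N_i,M\}$ and $N'=\sum_iN_i'$. By (2.2), $U_j\ge j$ and $W_j\ge2j-1$, and both sequences increase. Hence the numbers $E_i=\max\{\ell(B_i),M\}$ satisfy $E_i\le\lambda U_{N_i'}$ for $i<k$, and $2E_k-1\le\lambda W_{N_k'}$.

By definition, $K(U_i,U_j)\le U_{i+j}$ and $A(U_i,W_j)\le W_{i+j}$. Induction gives $\mathcal W(E_1,\dots,E_k)\le\lambda W_{N'}$, and so

$$R_f(h)\ge\frac{1-\varepsilon/2}{\lambda W_{N'}} .\tag{5.1}$$

In case (a), taking $m\ge M$ gives $N'=N$, and we are done.

In case (b) we use [7, Theorem 5.1]: $N^p/W_N=\Psi(\log_2N)+o(1)$ for a positive, Lipschitz, $1$-periodic function $\Psi$. Since $N\le N'\le N+kM$, there is a constant $\nu$, depending only on $\varepsilon$, such that $W_{N'}\le(1+\varepsilon/2)W_N$ whenever $N\ge\nu k$. Then (5.1) suffices.

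We are also done if $\lambda\ge2M$. Indeed, Theorem 4.1 with empty blocks gives $R_f(h)\ge(1-\varepsilon/2)/(2MW_N)$.

It remains to treat $N<\nu k$ and $\lambda<2M$. By (2.4), $\ell(B_i)\le8MN_i^p$. By the AM–GM inequality, the product of these $k$ bounds is at most $H^k$, where $H=8M\nu^p$. Theorem 3.1, with a link on every block, gives

$$R_f(h)\ge\frac{(m-1)^{2(k-1)}}{(2H)^{2k}} .$$

For $m\ge1+4H^2$ this is at least $1\ge R_f(h_\bullet^{(n)})$. ∎

## 6. Comparison with the Literature

The table lists lower bounds on $R_f$.

| Source | Steps allowed | Lower bound |
|---|---|---|
| Ma and Chen [8] | nonnegative | $\Omega(n^{-1.932})$ |
| Jung, Cho and Yun [6] | positive | $\Omega(n^{-\log_2(1+\sqrt3)})$ |
| Ye and Liu [10] | nonnegative | $n^{-p-o(1)}$ |
| Jeong and Hong [5] | real | $cn^{-p}$, with $c$ unspecified |
| Theorem 5.3 | nonnegative | $(1-\varepsilon)\lambda^{-1}R_f(h_\bullet^{(n)})$, with $\lambda$ determined by the steps below $m(\varepsilon)$ |

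The bound in [10, Lemma 2.4] loses a fixed factor at every selected long step, so its total loss depends on how many are selected. Theorem 4.1 is uniform in the number of blocks. When $\lambda=1$, Theorem 5.3 matches the leading constant of $h_\bullet^{(n)}$ to any prescribed accuracy, including its oscillation. In the other direction, [5] covers negative steps and strongly convex functions, which we do not treat.

## 7. Conclusion

For nonnegative steps and blocks of large span, the dynamic program behind concatenation also bounds the worst case of gradient descent from below. The bound is accurate within a factor $1+\varepsilon$ whenever concatenation applies, uniformly in the number of blocks.

We have not proved that $h_\bullet^{(n)}$ is exactly minimax, and we have not removed $\lambda$ from Theorem 5.3. The results show that any improvement by a fixed factor, using nonnegative steps, must already be visible in the runs of bounded steps.

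## Appendix A. Technical Lemmas

The first lemma is a variant of [10, Lemma 3.1]. We include a proof.

**Lemma A.1.** *For each $\gamma\in(0,1/100]$ there is $T\ge1$ such that every $h\in\mathbb R_+^m$ admits $x_j,g_j\in\mathbb R_+^2$ with $x_{j+1}=x_j-h_jg_j$ and the following properties.*

1. *$y_j\in\mathbb R_+^2$ for all $j$, and $y_m=0$.*
2. *$\|g_j\|\le1+\gamma$, the entries of $g_j$ add up to at least $1$, and the second entry of $g_m$ is at least $1-\gamma$.*
3. *$\langle g_j,y_j\rangle\ge\langle g,y_j\rangle$ whenever $g$ is some $g_i$ or lies in the triangle with vertices $(0,0),(1,0),(0,1)$.*
4. *The second entry of $x_0$ is at most $T$.*

*Proof.* Let $\Omega$ be the intersection of $\mathbb R_+^2$ with the disk of center $(0,-\gamma)$ and radius $1+\gamma$. It contains the triangle. Its arc consists of the points

$$g(\vartheta)=(1+\gamma)\mathbf n(\vartheta)-(0,\gamma),\qquad\mathbf n(\vartheta)=(\sin\vartheta,\cos\vartheta),\qquad0\le\vartheta\le\vartheta_*,$$

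where $\cos\vartheta_*=\gamma/(1+\gamma)$. Write $X_j=x_j+(0,\gamma)=(s_j,t_j)$, and measure angles from the vertical axis.

Set $\vartheta_m=\gamma$ and $x_m=g_m=g(\gamma)$. Going backward, let $\vartheta_j\in[0,\vartheta_*]$ be a fixed point of the continuous map

$$\vartheta\mapsto\min\{\vartheta_*,\ \operatorname{angle}(X_{j+1}+h_jg(\vartheta))\}.$$

Put $g_j=g(\vartheta_j)$ and $x_j=x_{j+1}+h_jg_j$. Then property 2 holds, $s_j>0$, and $\|X_j\|\ge1+\gamma$.

If $\vartheta_j<\vartheta_*$, then $y_j=(\|X_j\|-1-\gamma)\,\mathbf n(\vartheta_j)$. If $\vartheta_j=\vartheta_*$, then $y_j$ is a nonnegative combination of $\mathbf n(\vartheta_*)$ and $(0,-1)$, and its second entry equals that of $x_j$. In both cases $y_j\in\mathbb R_+^2$ is normal to $\Omega$ at $g_j$. This gives properties 1 and 3.

For property 4, we show that $t_j/s_j^{1/(1+\gamma)}$ does not increase as $j$ decreases. If $\vartheta_j=\vartheta_*$, then $t_j=t_{j+1}$ and $s_j\ge s_{j+1}$. Otherwise put $\eta=h_j(1+\gamma)/\|X_j\|$. Then $s_{j+1}=(1-\eta)s_j$, so $\eta<1$, and

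$$t_{j+1}=(1-\eta)t_j+h_j\gamma\ge\Big(1-\frac\eta{1+\gamma}\Big)t_j\ge(1-\eta)^{1/(1+\gamma)}t_j .$$

Hence $t_j\le C_\gamma s_j^{1/(1+\gamma)}$ for all $j$. When $\vartheta_j<\vartheta_*$ we also have $s_j\le t_j\tan\vartheta_*$, which bounds $t_j$ in terms of $\gamma$ alone. The other steps leave $t_j$ unchanged. ∎

**Lemma A.2.** *Let $\Lambda(t)=t\log t$, with $\Lambda(0)=0$. For $x,y\ge0$ define*

$$\Delta(x,y)=p\,[\Lambda(x+y+2)-\Lambda(x+1)-\Lambda(y+1)]-[\Lambda(x+y+1)-\Lambda(x)-\Lambda(y)] .$$

*Then $\Delta\ge0$. For each $\delta>0$ there is $c_\delta>0$ such that $\Delta(x,y)\ge c_\delta(1+\min\{x,y\})$ whenever $\max\{|x-\rho|,|y-\rho|\}\ge\delta$.*

*Proof.* Put $X=(x+1)^p$, $Y=(y+1)^p$ and $Z=K(X,Y)$. The log-sum inequality for $(x,y,1)$ and $(X,Y,XY/Z)$ gives

$$\Lambda(x+y+1)-\Lambda(x)-\Lambda(y)\le(x+y+2)\log Z-(x+1)\log X-(y+1)\log Y .$$

By (2.3), $Z\le(x+y+2)^p$, so $\Delta\ge0$. Equality requires $X=Y$ and proportional triples, which forces $x=y=\rho$.

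Now let $x\le y$. The function $G(s,t)=\Lambda(s+t)-\Lambda(s)-\Lambda(t)$ is nondecreasing in $t$, and $G(s,t)\ge s\log(1+t/s)$. The second bracket in $\Delta$ equals $G(x+1,y)+G(x,1)$, and $G(x,1)\le1+\log(x+1)$. Therefore

$$\frac{\Delta(x,y)}{x+1}\ge(p-1)\log\Big(1+\frac{y+1}{x+1}\Big)-\frac{1+\log(x+1)}{x+1}.$$

The right side is bounded away from zero outside a compact set. On that compact set, continuity and the equality case finish the proof. ∎

The last lemma uses the bisection argument familiar from nearly optimal search trees [9].

**Lemma A.3.** *With $\mu=\sum_iE_i^{1/p}$, we have $\mathcal U(E_1,\dots,E_k)\ge\rho^{-2}\mu^p$.*

*Proof.* Give index $i$ the weight $w_i=E_i^{1/p}/\mu$. Build a tree by splitting each interval of indices as evenly as possible in weight.

If the two sides have weights $s\le t$, then $t-s$ is at most the weight of the index adjacent to the cut on the heavier side. Otherwise moving that index would improve the split. Each index is adjacent to at most two cuts, so $\sum(t-s)\le2$ over all internal nodes.

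Since $K(x,y)\ge\rho\sqrt{xy}$ and $K(x,y)\ge y$,

$$(s+t)\log K(x,y)\ge s\log x+t\log y+2s\log\rho .$$

Sum this over the tree. If $d_i$ is the depth of leaf $i$, we obtain

$$\log\mathcal U\ge\sum_iw_i\log E_i+\Big(\sum_iw_id_i-2\Big)\log\rho .$$

As $\sum_i2^{-d_i}=1$, the log-sum inequality gives $\sum_iw_id_i\ge-\sum_iw_i\log_2w_i$. Hence $\log\mathcal U\ge p\log\mu-2\log\rho$. ∎
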